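# Project, Then Count: An Elementary Proof of the Learning Rates for Structured Prediction with Sketched Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching both the input and the output kernel makes surrogate structured prediction affordable on large data sets. El Ahmad et al. (2024) justified this method by an excess-risk bound and a bound on the reconstruction error of sub-Gaussian sketches. Their proofs rest on operator-norm concentration, including a theorem obtained by generic chaining. We give short, self-contained proofs of both results and of the ensuing learning rates. The first bound holds because input sketching projects the ridge estimator orthogonally. The second follows from counting, in two ways, the sketch vectors that lie far from the span of their predecessors. The argument also removes the embedding assumption and a logarithmic factor, and needs only four moments of the sketch entries.

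## 1 INTRODUCTION

Surrogate methods predict a structured object by embedding it in a Hilbert space, solving a regression problem there, and decoding the result (Brouard et al., 2016; Ciliberto et al., 2020). With kernel ridge regression as the regressor, training and decoding both become expensive as the sample grows. El Ahmad et al. (2024) reduced both costs by projecting the two feature spaces onto small random subspaces. Their estimator is called Sketched Input Sketched Output Kernel Regression (SISOKR).

Its main guarantee has two parts. Their Theorem 1 bounds the regression error by the usual ridge rate plus two reconstruction errors, and their Theorem 2 bounds these errors for sub-Gaussian sketches. Their Corollary 1 combines the two into a learning rate.

The known proofs of such results follow Rudi et al. (2015) in comparing the population, empirical and sketched covariances in operator norm. For SISOKR, the first comparison takes a noncommutative Bernstein inequality. The second takes the theorem of Koltchinskii and Lounici (2017). Zhivotovskiy (2024) has a simpler, variational proof of that theorem, but substituting it leaves the rest of the analysis unchanged. For scalar outputs, Lin and Cevher (2018) also use operator-norm concentration, and obtain related bounds with additional powers of $\log(1/\delta)$.

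However, the reconstruction error is a trace, and it depends on the sketch only through a span. The sketched covariance therefore does not have to concentrate at all. This observation leads to the following contributions.

- We derive the excess-risk bound from an orthogonal projection and one concentration lemma for vectors, which we prove directly.
- We bound the reconstruction error by a counting argument that uses a fourth moment and a determinant.
- We recover all three original statements under weaker hypotheses, without matrix concentration, chaining, nets or variational inequalities.

**Notations.** The letter $\mathcal Z$ stands for the input space $\mathcal X$ or the output space $\mathcal Y$. It carries a measurable kernel with separable RKHS $\mathcal H_{\mathcal Z}$ and feature map $\psi_{\mathcal Z}$. With $(u\otimes v)f=\langle v,f\rangle u$, we set
$$C_{\mathcal Z}=\mathbb E[\psi_{\mathcal Z}(z)\otimes\psi_{\mathcal Z}(z)],\qquad \widehat C_{\mathcal Z}=\frac1n\sum_{j=1}^n\psi_{\mathcal Z}(z_j)\otimes\psi_{\mathcal Z}(z_j).$$
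For an operator $T$, we write $T^\#$ for its adjoint, $\sigma_j(T)$ for its eigenvalues, and $T_\lambda=T+\lambda I$. The subscript $\mathcal Z$ is dropped when the space is clear.

## 2 BACKGROUND

This section fixes the learning problem and the random subspaces.

**Surrogate structured prediction.** We observe i.i.d. copies $(x_j,y_j)_{j\le n}$ of a pair $(x,y)$. The risk of $f:\mathcal X\to\mathcal Y$ is
$$\mathcal R(f)=\mathbb E\|\psi_{\mathcal Y}(y)-\psi_{\mathcal Y}(f(x))\|^2,$$
and $f^*$ minimizes it. The surrogate target is $h^*(x)=\mathbb E[\psi_{\mathcal Y}(y)\mid x]$. Its ridge estimator is $x\mapsto\widehat H\psi_{\mathcal X}(x)$, where
$$\widehat H=V(\widehat C_{\mathcal X}+\lambda I)^{-1},\qquad V=\frac1n\sum_{j=1}^n\psi_{\mathcal Y}(y_j)\otimes\psi_{\mathcal X}(x_j).$$

**Sketching.** A sketch is a random matrix $R\in\mathbb R^{m\times n}$, independent of the sample. It defines the orthogonal projector $\widetilde P_{\mathcal Z}$ onto the span of the $m$ vectors $\sum_jR_{ij}\psi_{\mathcal Z}(z_j)$. The reconstruction error of an orthogonal projector $P$ is
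$$A_{\mathcal Z}(P)=\mathbb E_z\big[\|(I-P)\psi_{\mathcal Z}(z)\|^2\big]^{1/2}=\|(I-P)C_{\mathcal Z}^{1/2}\|_{\rm HS}.$$
Here and below, $\mathbb E_z$ and $\mathbb E_x$ average over a fresh point, with the sample and the sketches held fixed.

## 3 SKETCHED KERNEL REGRESSION AS A PROJECTION

Given orthogonal projectors $P_{\mathcal X}$ and $P_{\mathcal Y}$, define
$$\tilde h(x)=P_{\mathcal Y}\,G\,\psi_{\mathcal X}(x),\qquad G=VP_{\mathcal X}\big(P_{\mathcal X}\widehat C_{\mathcal X}P_{\mathcal X}+\lambda I\big)^{-1}.$$
The prediction is $\tilde f(x)\in\arg\min_y\|\tilde h(x)-\psi_{\mathcal Y}(y)\|$. SISOKR is the case $P_{\mathcal Z}=\widetilde P_{\mathcal Z}$.

**A well-chosen norm.** Write $P=P_{\mathcal X}$ and $\widehat C=\widehat C_{\mathcal X}$. We equip the Hilbert–Schmidt operators from $\mathcal H_{\mathcal X}$ to $\mathcal H_{\mathcal Y}$ with the Hilbert norm $|T|=\|T\widehat C_\lambda^{1/2}\|_{\rm HS}$.

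**Proposition 1 (Projection property).** *For this norm, $G$ is the orthogonal projection of $\widehat H$ onto $\{T:T=TP\}$. Consequently, every Hilbert–Schmidt operator $H$ satisfies*
$$|G-H|\le|\widehat H-H|+|H(I-P)|.\tag{1}$$

*Proof.* Since $P$ commutes with $P\widehat CP+\lambda I$, we have $G=GP$. Hence
$$G\widehat C_\lambda P=G(P\widehat CP+\lambda I)=VP=\widehat H\widehat C_\lambda P.$$
Thus $\operatorname{Tr}\big((G-\widehat H)\widehat C_\lambda T^\#\big)=0$ whenever $T=TP$, which is the first claim. Let $H'$ be the projection of $H$ onto the same subspace. Then $|G-H'|\le|\widehat H-H|$ and $|H'-H|\le|HP-H|$, and adding these gives (1). ∎

## 4 THEORETICAL ANALYSIS

We keep the first three assumptions of El Ahmad et al. (2024). Their fourth, an embedding property with exponent $\mu_{\mathcal Z}\in[0,1]$, is not needed.

**Assumption 1 (Attainability).** $h^*(x)=H\psi_{\mathcal X}(x)$ for some Hilbert–Schmidt operator $H$.

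**Assumption 2 (Bounded kernels).** $\|\psi_{\mathcal Z}(z)\|\le\kappa_{\mathcal Z}$ for all $z$, where $\kappa_{\mathcal Z}>0$.

**Assumption 3 (Capacity).** $Q_{\mathcal Z}=\operatorname{Tr}(C_{\mathcal Z}^{\gamma_{\mathcal Z}})$ is finite for some $\gamma_{\mathcal Z}\in[0,1]$. For $\gamma_{\mathcal Z}=0$, this trace means the rank.

On either space, the analysis involves only two scales:
$$\lambda=n^{-\frac1{1+\gamma}},\qquad d=n\lambda=\lambda^{-\gamma}=n^{\frac\gamma{1+\gamma}}\ge1.$$
Since $s/(1+s)\le s^\gamma$ for $s>0$, Assumption 3 gives
$$\operatorname{Tr}(CC_\lambda^{-1})\le Qd.\tag{2}$$
We fix a number $a\ge1$, which sets the confidence level.

**SISOKR excess risk.** The first result holds for arbitrary projectors, which may depend on the data.

**Theorem 1 (Excess-risk bound).** *Let Assumptions 1–3 hold and take $\lambda=n^{-1/(1+\gamma_{\mathcal X})}$. With probability at least $1-2e^{-ad_{\mathcal X}}$, all orthogonal projectors $P_{\mathcal X},P_{\mathcal Y}$ satisfy*
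$$\mathbb E_x\big[\|\tilde h(x)-h^*(x)\|^2\big]^{1/2}\le c_1\,n^{-\frac1{2(1+\gamma_{\mathcal X})}}+c_2A_{\mathcal X}(P_{\mathcal X})+A_{\mathcal Y}(P_{\mathcal Y}),\tag{3}$$
*where $c_1,c_2$ depend only on $a,\kappa_{\mathcal X},\kappa_{\mathcal Y},Q_{\mathcal X}$ and $\|H\|_{\rm HS}$.*

The proof, in Appendix A, bounds the two terms of (1).

**Remark 1 (The original Theorem 1).** El Ahmad et al. assume $\delta\in(0,1]$ and $\lambda\ge\frac{9\kappa_{\mathcal X}^2}{n}\log(n/\delta)$. They assert (3) with probability $1-\delta$, with an extra factor $\log(4/\delta)>1$ on the first term, and with constants independent of $n$ and $\delta$. To recover this, take $a=1+1/(9\kappa_{\mathcal X}^2)$. Then $ad_{\mathcal X}\ge1+\log(1/\delta)$, so $2e^{-ad_{\mathcal X}}\le\delta$.

**Sketching reconstruction error.** We next bound the last two terms of (3).

**Definition 1.** A sketch has *kurtosis* $\tau$ if the variables $\xi_{ij}=\sqrt m\,R_{ij}$ are i.i.d. with mean $0$, variance $1$ and fourth moment $\tau<\infty$. It is *sub-Gaussian* with parameter $\nu\ge1$ if moreover $\mathbb Ee^{s\xi_{ij}}\le e^{\nu^2s^2/2}$ for all real $s$.

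For a sub-Gaussian sketch, Chernoff's bound gives $\tau\le\int_0^\infty 8s^3e^{-s^2/(2\nu^2)}\,ds=16\nu^4$.

**Theorem 2 (Reconstruction error).** *Let Assumptions 2 and 3 hold, and consider a sketch of kurtosis $\tau$ and size*
$$m\ge\max\big(65(Q+a)\,d,\ \kappa^2\tau/d\big).\tag{4}$$
*With probability at least $1-2e^{-ad}$,*
$$A_{\mathcal Z}(\widetilde P_{\mathcal Z})^2\le c_3\,n^{-\frac{1-\gamma}{1+\gamma}},\tag{5}$$
*where $c_3$ depends only on $a,\kappa$ and $Q$.*

The proof, in Appendix B, reveals the sketch vectors one at a time. While the error is large, each has a constant chance of landing far from the span of the earlier ones. Every such vector multiplies a determinant by a fixed factor, and the capacity condition limits the mean of that determinant.

**Remark 2 (The original Theorem 2).** El Ahmad et al. assert (5) with probability $1-\delta$ for sub-Gaussian sketches, with constants independent of $n,m,\delta$. Their hypotheses include
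$$\delta\le\frac1e,\qquad\frac9n\log\frac n\delta\le n^{-\frac1{1+\gamma}},\qquad m\ge c_4\max\Big(\nu^2n^{\frac{\gamma+\mu}{1+\gamma}},\ \nu^4\log\frac1\delta\Big).\tag{6}$$
Take $a=1$ and $c_4=\max(65(Q+1),16\kappa^2)$. Then (6) gives $m\ge c_4\max(d,\nu^4)$, which implies (4). It also gives $2e^{-d}\le2\delta^9\le\delta$. Their statement follows, and neither $c_3$ nor $c_4$ depends on $\nu$.

**Remark 3 (Sparse sketches).** Their experiments use $p$-sparsified sketches with $p=20/n$, for which $\tau\le3/p$. Condition (4) then asks for $m$ of order $n^{1/(1+\gamma)}$. With their value $\nu^2=1/p$, condition (6) asks for at least order $n^2$.

**Learning rates.** It remains to decode.

**Corollary 1 (SISOKR learning rates).** *Let Assumptions 1–3 hold, take $\lambda=n^{-1/(1+\gamma_{\mathcal X})}$, and set $\bar\gamma=\max(\gamma_{\mathcal X},\gamma_{\mathcal Y})$. If both sketches satisfy (4), then with probability at least $1-6e^{-a\min(d_{\mathcal X},d_{\mathcal Y})}$,*
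$$\mathcal R(\tilde f)-\mathcal R(f^*)\le c_5\,n^{-\frac{1-\bar\gamma}{2(1+\bar\gamma)}},$$
*where $c_5$ depends only on $a$, $\|H\|_{\rm HS}$ and the $\kappa_{\mathcal Z},Q_{\mathcal Z}$. In particular, if both sketches are sub-Gaussian and satisfy (6), the bound with $a=1$ holds with probability at least $1-6\delta^9\ge1-\delta$.*

*Proof.* Put $u=\psi_{\mathcal Y}(\tilde f(x))$ and $v=\psi_{\mathcal Y}(f^*(x))$. The definition of $\tilde f$ gives $\|u\|^2-\|v\|^2\le2\langle u-v,\tilde h(x)\rangle$. Therefore
$$\begin{aligned}\mathcal R(\tilde f)-\mathcal R(f^*)&=\mathbb E_x\big[\|u\|^2-\|v\|^2-2\langle u-v,h^*(x)\rangle\big]\\&\le2\,\mathbb E_x\langle u-v,\tilde h(x)-h^*(x)\rangle\le4\kappa_{\mathcal Y}\,\mathbb E_x\big[\|\tilde h(x)-h^*(x)\|^2\big]^{1/2}.\end{aligned}$$
Now apply Theorem 1, Theorem 2 on each space, and a union bound. ∎

This implies the original Corollary 1, which has an extra factor $\log(4/\delta)$ and also requires $\|\psi_{\mathcal Y}(y)\|$ to be constant.

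## 5 CONCLUSION

The guarantees for SISOKR follow from a projection, a count and one elementary concentration bound. We have not optimized constants: our $c_2$ and $c_3$ are larger than the values in the original proofs, by factors polynomial in $\kappa$, $Q$ and $a$. It would be interesting to adapt the count to structured sketches, whose rows are dependent.

## A SISOKR EXCESS-RISK BOUND

The appendices use the constants
$$L=\max(1,2\kappa,\sqrt Q),\qquad K=1+5aL\kappa.$$

*Proof of Theorem 1.* Symbols without a subscript refer to $\mathcal X$. The noise $\varepsilon_j=\psi_{\mathcal Y}(y_j)-h^*(x_j)$ has norm at most $2\kappa_{\mathcal Y}$ and is centered given $x_j$. Let
$$\Xi=\frac1n\sum_{j=1}^n\varepsilon_j\otimes\psi(x_j)=V-H\widehat C.$$
Apply Lemma 3 with $u_j=\varepsilon_j/(2\kappa_{\mathcal Y})$, together with Lemma 4 (both in Appendix C). With probability at least $1-2e^{-ad}$,
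$$\|\Xi C_\lambda^{-1/2}\|_{\rm HS}\le10aL\kappa_{\mathcal Y}\sqrt\lambda,\qquad K^{-2}C_\lambda\preceq\widehat C_\lambda\preceq K^2C_\lambda.$$
This event does not involve the projectors, and on it $\widehat C_\lambda^{-1}\preceq K^2C_\lambda^{-1}$. Since $\widehat H-H=(\Xi-\lambda H)\widehat C_\lambda^{-1}$, the two terms of (1) satisfy
$$\begin{aligned}|\widehat H-H|&=\|(\Xi-\lambda H)\widehat C_\lambda^{-1/2}\|_{\rm HS}\le\big(10aLK\kappa_{\mathcal Y}+\|H\|_{\rm HS}\big)\sqrt\lambda,\\|H(I-P)|&\le K\|H(I-P)C_\lambda^{1/2}\|_{\rm HS}\le K\|H\|_{\rm HS}\big(A_{\mathcal X}(P)+\sqrt\lambda\big).\end{aligned}$$
Set $c_1=K^2(10aL\kappa_{\mathcal Y}+2\|H\|_{\rm HS})$ and $c_2=K^2\|H\|_{\rm HS}$. Then
$$\mathbb E_x\big[\|G\psi(x)-h^*(x)\|^2\big]^{1/2}=\|(G-H)C^{1/2}\|_{\rm HS}\le K|G-H|\le c_1\sqrt\lambda+c_2A_{\mathcal X}(P).$$
Finally, write $\tilde h-h^*=P_{\mathcal Y}(G\psi-h^*)-(I-P_{\mathcal Y})h^*$. The previous display bounds the $L^2$ norm of the first term. The second is the conditional mean of $(I-P_{\mathcal Y})\psi_{\mathcal Y}(y)$ given $x$, so its $L^2$ norm is at most $A_{\mathcal Y}(P_{\mathcal Y})$. ∎

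## B SKETCHING RECONSTRUCTION ERROR

Write $P=\widetilde P_{\mathcal Z}$. We first reduce Theorem 2 to its empirical version, Lemma 1.

*Proof of Theorem 2.* The conclusions of Lemmas 1 and 4 hold together with probability at least $1-2e^{-ad}$. On this event, $M=\widehat C_\lambda^{-1/2}C^{1/2}$ satisfies $M^\#M\preceq K^2CC_\lambda^{-1}$. Hence $\|M\|_{\rm op}\le K$ and, by (2), $\|M\|_{\rm HS}\le K\sqrt{Qd}$. From $C^{1/2}=(\widehat C+\lambda I)\widehat C_\lambda^{-1/2}M$ we get
$$\|(I-P)C^{1/2}\|_{\rm HS}\le\|(I-P)\widehat C^{1/2}\|_{\rm HS}\|M\|_{\rm op}+\sqrt\lambda\,\|M\|_{\rm HS}\le13K\sqrt{(Q+a)d\lambda}.$$
Since $d\lambda=n^{-(1-\gamma)/(1+\gamma)}$, this is (5) with $c_3=169K^2(Q+a)$. ∎

**Lemma 1 (Empirical error).** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-ad}$,*
$$\operatorname{Tr}\big((I-P)\widehat C\big)\le130(Q+a)d\lambda.$$

*Proof.* Let $q=\lceil64(Q+a)d\rceil$, so that $q\le65(Q+a)d\le m$. It suffices to show that the event
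$$F=\big\{\operatorname{Tr}\big((I-P)\widehat C\big)\ge2q\lambda\big\}$$
has probability at most $e^{-ad}$. Take $q$ disjoint blocks of $b=\lfloor m/q\rfloor\ge m/(2q)$ rows each, and set
$$W_i=\frac1{\sqrt{bn}}\sum_{l\in\text{block }i}\ \sum_{j=1}^n\xi_{lj}\,\psi(z_j),\qquad i=1,\dots,q.$$
These vectors lie in the range of $P$. Given the sample, they are independent and $\mathbb E[W_i\otimes W_i]=\widehat C$.

Let $\Pi_i$ be the orthogonal projector onto $\{W_1,\dots,W_{i-1}\}^\perp$. We count the vectors that are far from the span of their predecessors:
$$J_i=\mathbf 1\{\|\Pi_iW_i\|^2\ge q\lambda\},\qquad N=J_1+\dots+J_q.$$

**On $F$, the count is large.** Condition on the sample and on $W_1,\dots,W_{i-1}$, and suppose that $r_i=\operatorname{Tr}(\Pi_i\widehat C)\ge2q\lambda$. The variable $U=\|\Pi_iW_i\|^2$ is a quadratic form in $bn$ independent entries $\xi_{lj}$. Its matrix $B$ is positive semidefinite, with trace $r_i$ and diagonal entries at most $\kappa^2/(bn)$. Thus $\mathbb EU=r_i$, and expanding the square gives
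$$\mathbb EU^2=(\operatorname{Tr}B)^2+2\operatorname{Tr}(B^2)+(\tau-3)\sum_\alpha B_{\alpha\alpha}^2\le3r_i^2+\frac{\tau\kappa^2}{bn}\,r_i\le4r_i^2.$$
The last step uses (4), through $\tau\kappa^2\le md\le2bqn\lambda\le bn\,r_i$. By Cauchy–Schwarz,
$$r_i/2\le\mathbb E\big[U\,\mathbf 1\{U\ge r_i/2\}\big]\le2r_i\,\mathbb P(U\ge r_i/2)^{1/2}.$$
So $J_i=1$ with conditional probability at least $1/16$.

It follows that, whatever the past, $\mathbf 1\{r_i\ge2q\lambda\}\,2^{-J_i}$ has conditional mean at most $31/32$. On $F$, every $r_i$ is at least $2q\lambda$, because $\Pi_i\succeq I-P$. Conditioning successively, we obtain
$$\mathbb E\big[\mathbf 1_F2^{-N}\big]\le\mathbb E\prod_{i=1}^q\mathbf 1\{r_i\ge2q\lambda\}\,2^{-J_i}\le e^{-q/32}.\tag{7}$$

**The count is rarely large.** We claim that
$$\mathbb E\,2^N\le e^{2Qd}.\tag{8}$$
If $\gamma=0$, this is clear, as $N\le\operatorname{rank}C=Q$ almost surely. Otherwise, let
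$$s=2^{1/\gamma},\qquad D_i=I+\frac s{q\lambda}\sum_{l\le i}W_l\otimes W_l.$$
The positive operator $D_{i-1}$ is the identity on the range of $\Pi_i$, so $D_{i-1}^{-1}\succeq\Pi_i$. The rank-one update formula, recalled in (9) below, gives
$$\frac{\det D_i}{\det D_{i-1}}=1+\frac s{q\lambda}\langle W_i,D_{i-1}^{-1}W_i\rangle\ge s^{J_i}.$$
Hence $2^N\le(\det D_q)^\gamma$. Applying Lemma 2 first to the sketch and then to the sample yields
$$\mathbb E\det D_q\le\mathbb E\det(I+s\widehat C/\lambda)\le\det(I+sC/\lambda).$$
By Jensen's inequality and $(1+t)^\gamma\le1+t^\gamma$,
$$\mathbb E\,2^N\le\prod_j\big(1+s\,\sigma_j(C)/\lambda\big)^\gamma\le\prod_j\big(1+2d\,\sigma_j(C)^\gamma\big)\le e^{2Qd}.$$

**Conclusion.** By Cauchy–Schwarz, (7) and (8),
$$\mathbb P(F)\le\mathbb E\big[\mathbf 1_F2^{-N}\big]^{1/2}\,\mathbb E\big[2^N\big]^{1/2}\le e^{Qd-q/64}\le e^{-ad}.\qquad∎$$

Here $\det$ is the usual Fredholm determinant. We use only that it is multiplicative and that $\det(I+T)=\prod_j(1+\sigma_j(T))$ for trace-class $T\succeq0$ (Simon, 2005, Chapter 3).

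**Lemma 2 (Expected determinant).** *Independent square-integrable random vectors $v_1,\dots,v_r$ in a separable Hilbert space satisfy*
$$\mathbb E\det\Big(I+\sum_iv_i\otimes v_i\Big)\le\det\Big(I+\sum_i\mathbb E[v_i\otimes v_i]\Big).$$

*Proof.* If $D-I$ and $T$ are positive semidefinite and trace class, then
$$\det(D+T)=\det D\cdot\det(I+D^{-1/2}TD^{-1/2})\ge\det D\cdot\big(1+\operatorname{Tr}(D^{-1}T)\big),\tag{9}$$
with equality when $T$ has rank at most one. The right-hand side is affine in $T$. For fixed $D$, this gives $\mathbb E\det(D+v\otimes v)\le\det(D+\mathbb E[v\otimes v])$. Replace the summands by their means one at a time, conditioning on the others. ∎

## C PROBABILISTIC BOUNDS

A single estimate controls both the noise and the empirical covariance. Only Assumptions 2 and 3 are used here.

**Lemma 3 (Concentration).** *Let $(z_j,u_j)_{j\le n}$ be i.i.d. copies of $(z,u)$, where $u$ lies in the unit ball of a separable Hilbert space. With probability at least $1-e^{-ad}$,*
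$$\Big\|\Big(\frac1n\sum_{j=1}^nu_j\otimes\psi(z_j)-\mathbb E[u\otimes\psi(z)]\Big)C_\lambda^{-1/2}\Big\|_{\rm HS}\le5aL\sqrt\lambda.$$

*Proof.* In this proof, operators carry the Hilbert–Schmidt norm and inner product. The vector $\phi=C_\lambda^{-1/2}\psi(z)$ satisfies $\|\phi\|\le\kappa/\sqrt\lambda$ and $\mathbb E[\phi\otimes\phi]\preceq I$. By (2), $\mathbb E\|\phi\|^2\le Qd$. Set
$$t=ad\ge1,\qquad X_j=\frac{\sqrt\lambda}L\big(u_j\otimes\phi_j-\mathbb E[u\otimes\phi]\big),\qquad S_j=X_1+\dots+X_j.$$
Since $d=n\lambda$, the claim reads $\mathbb P(\|S_n\|>5t)\le e^{-t}$. For every fixed $T$ with $\|T\|\le1$, the three bounds on $\phi$ give
$$\|X_j\|\le1,\qquad n\,\mathbb E\|X_j\|^2\le t^2,\qquad n\,\mathbb E\langle T,X_j\rangle^2\le d\,\mathbb E\|T\phi\|^2\le t.\tag{10}$$

Consider the smoothed norm $\Phi_j=(t^2+\|S_j\|^2)^{1/2}$, with $\Phi_0=t$. Concavity of the square root and $\Phi_{j-1}\ge t$ give
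$$\Phi_j-\Phi_{j-1}\le Y_j:=\Big\langle\frac{S_{j-1}}{\Phi_{j-1}},X_j\Big\rangle+\frac{\|X_j\|^2}{2t}\le\frac32.$$
Let $\mathbb E_{j-1}$ denote expectation given $X_1,\dots,X_{j-1}$. By (10),
$$\mathbb E_{j-1}Y_j\le\frac t{2n},\qquad\mathbb E_{j-1}Y_j^2\le\frac{2t}n+\frac1{2n}\le\frac{5t}{2n}.$$
Since $e^y\le1+y+y^2$ for $y\le3/2$, we get $\mathbb E_{j-1}e^{Y_j}\le e^{3t/n}$. Thus $\mathbb Ee^{\|S_n\|}\le\mathbb Ee^{\Phi_n}\le e^{4t}$, and Markov's inequality finishes the proof. ∎

**Lemma 4 (Equivalent norms).** *With probability at least $1-e^{-ad}$, we have $K^{-2}C_\lambda\preceq\widehat C_\lambda\preceq K^2C_\lambda$.*

*Proof.* Work on the event of Lemma 3 with $u=\psi(z)/\kappa$. For $f\ne0$, put $w=\|C_\lambda^{1/2}f\|$ and $\hat w=\|\widehat C_\lambda^{1/2}f\|$. Then
$$|\hat w^2-w^2|=|\langle f,(\widehat C-C)f\rangle|\le(K-1)\sqrt\lambda\,\|f\|\,w.$$
Dividing by $\hat w+w$ gives $|\hat w-w|\le(K-1)\sqrt\lambda\,\|f\|\le(K-1)\min(w,\hat w)$. So $\hat w\le Kw$ and $w\le K\hat w$. ∎

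## D CONTRIBUTIONS AND PREVIOUS WORKS

The estimator and the original guarantees are due to El Ahmad et al. (2024), as is the Jensen step that ends Appendix A. Their proofs use more than ten lemmas and import the following results:

- Theorem 9 of Koltchinskii and Lounici (2017);
- the operator concentration bound of Rudi et al. (2013, Lemma 3.6);
- Theorem B.10 of Ciliberto et al. (2020);
- Propositions 3 and 7 and Lemma 8 of Rudi et al. (2015).

None of these is used here. Lin and Cevher (2018) already dispensed with an embedding assumption for scalar regression, with sketches of size $d\log^3(3/\delta)$ up to a constant.

Our tools have the following origins.

1. Proposition 1 is the Galerkin orthogonality argument of Céa (1964). The decoding inequality in Corollary 1 is the comparison inequality of Ciliberto et al. (2020).
2. Bounding a count by a determinant is the elliptical potential argument from bandit theory (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022). The closest use of determinants in low-rank approximation that we know is by Divan and Gilles (2026), who bound the expected trace error of randomly pivoted Cholesky through products of pivots.
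3. Inequality (7) uses the Paley–Zygmund argument, as in the small-ball method (Koltchinskii and Mendelson, 2015) and its sequential form (Simchowitz et al., 2018).
4. Lemma 2 rests on the classical fact that determinants are affine in rank-one updates, which Marcus et al. (2015) also exploit under expectation.
5. Up to constants, Lemma 3 also follows from Talagrand's inequality (Bousquet, 2002). Our direct proof follows the practice of applying martingale estimates to a smooth function of the norm (Pinelis, 1994). Comparing covariances through a Hilbert–Schmidt bound, as in Lemma 4, is a known device in kernel regression (see Lin et al., 2017).

What we add is the two-way count of Lemma 1, which replaces concentration of the sketched covariance, and its combination with these tools into a complete elementary proof.
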